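# A Short Proof of Consistency for Undersmoothed Kernel Entropy Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, constructive proof of a theorem of Paninski and Yajima. For any probability measure on a fixed bounded interval, the entropy of the measure smoothed by a step kernel of width $w$ can be estimated from $N$ independent samples, with uniformly vanishing mean-square error, even when $w$ is of order $1/N$. The estimator combines harmonic sums over subsamples, weighted by the coefficients of a Chebyshev polynomial. Its bias is given by an exact integral and is bounded using only $|\cos\theta|\le 1$. The same proof applies whenever $Nw\log N\to\infty$.**

***Index Terms*—Bias, Chebyshev polynomials, consistency, distribution-free bounds, entropy estimation, jackknife.**

## I. Introduction

A kernel density estimate of width $1/N$ averages only a few samples at a typical point, and does not converge to the density. Paninski and Yajima [10, Theorem 4] showed that, for a step kernel and data in a bounded interval, a suitable integral functional of this estimate is nevertheless uniformly consistent for the entropy of the smoothed distribution. Their proof reduces the claim to the main result of [9], a nonconstructive theorem on approximating $-u\log u$ by binomial polynomials with controlled coefficients. That theorem carries the difficulty.

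Constructive results have since been obtained for discrete distributions. Valiant and Valiant [13] found the optimal sample size $m/\log m$ for $m$ letters. Wu and Yang [15] and Jiao *et al.* [5] found the minimax rate, using Poisson sampling, sample splitting, and best polynomial approximation for the small probabilities; see [3] for a kernel counterpart over smoothness classes. The closest work to ours is that of Lyu and Huang [6, Lemma 3.3]. They expand the entropy in the expected numbers of distinct letters in prefixes of the sample, round the tail of this series to a grid, and approximate the result using a truncated Chebyshev expansion of $u\log u$. Three features of our argument appear there: equally spaced prefixes, the variable $(1-u)^M$, and control of the noise by the absolute sum of the weights.

Our contribution is to remove the approximation problem. We start from a harmonic-number estimator whose bias at sample size $n$, multiplied by $n$, is a fixed positive integral operator applied to $1-(1-v)^n$. A linear combination over $n=M,2M,\ldots,dM$ therefore places a polynomial of our choice under the integral. We need only that this polynomial be bounded and have a large derivative at $1$, and the Chebyshev polynomial has both properties. One identity handles all probabilities, large and small, and no series is truncated or expanded. The only outside result used in the proof is the bounded-differences variance inequality.

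The ingredients are classical. Harmonic-number estimators and exact formulas for their means appear in [2], [8], [12], [14], and our Lemma 2 is a variant of those formulas. Combining estimates across sample sizes is the generalized jackknife [11]; with fixed order and bounded classical weights, it does not improve the order of the bias of the plug-in entropy [4]. The boundedness and steepness of Chebyshev polynomials were used to estimate support size in [16]. We bound the variance by the same method as [10].

## II. Main Results

Let $x_1,\ldots,x_N$ be independent samples from an arbitrary probability measure $p$ on an interval $\mathcal X$ of finite length $\mu$. Write $h(u)=-u\log u$, with natural logarithms and $h(0)=0$, and set

$$k_w(s)=\frac1w\,1(|s|\le w/2),\qquad \hat p(s)=\frac1N\sum_{i=1}^N k_w(s-x_i).$$

As in [10], the target and the class of estimators are

$$H(p*k_w)=\int h(p*k_w(s))\,ds,\qquad \hat H_{g,N}=\int g(\hat p(s))\,ds.$$

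Integrals in $s$ run over the real line; Section III treats integration over $\mathcal X$ alone.

Let $u(s)=p([s-w/2,s+w/2])$, and let $J_n(s)$ be the number of points among $x_1,\ldots,x_n$ in this window. Then $J_n(s)$ is binomial with parameters $n$ and $u(s)$. Both $u$ and $J_n$ vanish outside an interval of length $\mu+w$. Since $p*k_w=u/w$ and $\int u\,ds=w$,

$$H(p*k_w)=\log w+\frac1w\int h(u(s))\,ds. \tag{1}$$

To estimate $h(u(s))$, define the harmonic sums

$$\phi_n(j)=j\sum_{i=j+1}^{n}\frac1i,\qquad 0\le j\le n.$$

They satisfy $\phi_n(0)=\phi_n(n)=0$ and

$$\phi_n(j)-\phi_n(j-1)=\sum_{i=j+1}^n\frac1i-\frac{j-1}{j},\qquad 1\le j\le n. \tag{2}$$

Fix an integer $1\le d\le N$, and put $M=\lfloor N/d\rfloor$. Let $T_d(y)=\sum_{r=0}^d t_ry^r$ be the Chebyshev polynomial, defined by $T_d(\cos\theta)=\cos d\theta$. Then $|T_d|\le1$ on $[0,1]$, and

$$\sum_r t_r=T_d(1)=1,\qquad \sum_r rt_r=T_d'(1)=d^2,\qquad \sum_r|t_r|\le3^d. \tag{3}$$

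The last bound follows by induction from $T_{d+1}=2yT_d-T_{d-1}$. Our preliminary estimator is

$$\tilde H=\log w+\frac1w\int A(s)\,ds,\qquad A(s)=\frac1{Md^2}\sum_{r=1}^d t_r\,\phi_{rM}(J_{rM}(s)).$$

We bound its variance and its bias, and then average over the order of the samples to obtain the form $\hat H_{g,N}$.

*Lemma 1 (Variance Bound):* For every $p$,

$$V(\tilde H)\le NL^2,\qquad\text{where } L=\frac{3^d(1+\log N)}{Md^2}.$$

*Proof:* Moving one sample changes each $J_n(s)$ by at most one, and only for $s$ in two windows of length $w$. For $n\le N$, the increments (2) are at most $1+\log N$ in absolute value. By (3), $A(s)$ changes by at most $L$ on these windows, so $\tilde H$ changes by at most $2L$.

The bounded-differences inequality [1], [7] states that a function of $N$ independent variables, which changes by at most $b$ when any one of them is changed, has variance at most $Nb^2/4$. Take $b=2L$. ∎

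*Lemma 2 (Mean of a Harmonic Sum):* If $J$ is binomial with parameters $n\ge1$ and $0<u\le1$, then

$$E\phi_n(J)=n\,h(u)-u\int_u^1\frac{1-(1-v)^n}{v^2}\,dv.$$

*Proof:* Write $B_j(u)=\binom nj u^j(1-u)^{n-j}$, with $B_{n+1}=0$, and let $f(u)=\sum_j\phi_n(j)B_j(u)$. Using $uB_j'=jB_j-(j+1)B_{j+1}$ and then (2),

$$\begin{aligned}
uf'(u)&=\sum_{j=1}^n j\,[\phi_n(j)-\phi_n(j-1)]\,B_j(u)\\
&=\sum_{j=1}^n[\phi_n(j)-j+1]\,B_j(u)\\
&=f(u)-nu+1-(1-u)^n.
\end{aligned}$$

Thus $(f/u)'=-n/u+[1-(1-u)^n]/u^2$. Integrate from $u$ to $1$, using $f(1)=\phi_n(n)=0$. ∎

*Lemma 3 (Bias Bound):* For every $p$,

$$0\le H(p*k_w)-E\tilde H\le\frac{2(\mu+w)}{wMd^2}.$$

*Proof:* Fix $s$ with $u=u(s)>0$. Apply Lemma 2 with $n=rM$, multiply by $t_r/(Md^2)$, and sum over $r$. By (3),

$$h(u)-EA(s)=\frac{u}{Md^2}\int_u^1\frac{1-T_d\big((1-v)^M\big)}{v^2}\,dv. \tag{4}$$

The numerator lies in $[0,2]$, and $u\int_u^1v^{-2}\,dv=1-u$. Hence (4) lies in $[0,\,2/(Md^2)]$. Where $u(s)=0$, both $h(u(s))$ and $EA(s)$ vanish. Now integrate over an interval of length $\mu+w$ and use (1). ∎

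These bounds give the theorem of [10], with an explicit estimator and an explicit rate.

*Theorem 4:* Let $N\ge1$, $w>0$, and $d=1+\lfloor(\log N)/5\rfloor$. With $g$ defined by (6) and (7) below,

$$\sup_p E\big(\hat H_{g,N}-H(p*k_w)\big)^2<\frac{16}{d^2}\left(\frac{\mu}{Nw}+\frac1N\right)^2+\frac{1296}{\sqrt N}, \tag{5}$$

where the supremum is over all probability measures on $\mathcal X$. In particular, if $w=w_N$ satisfies $Nw_N\ge c>0$, the left side is less than

$$\epsilon(c,N)=\frac{16(1+\mu/c)^2}{d^2}+\frac{1296}{\sqrt N},$$

and $\epsilon(c,N)\searrow0$ as $N\to\infty$. More generally, the left side tends to zero whenever $Nw_N\log N\to\infty$.

*Proof:* We have $Md\ge N/2$, $1+\log N<6d$, and $9^d\le9\sqrt N$. By Lemma 3, the absolute bias of $\tilde H$ is at most $4(\mu+w)/(Nwd)$. By Lemma 1, its variance is at most $NL^2<144\cdot9^d/N\le1296/\sqrt N$. So $\tilde H$ satisfies (5).

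Now average $\tilde H$ over the $N!$ orderings of the samples. Each ordering has the same mean-square error, so by Jensen's inequality the average also satisfies (5). If $J_N(s)=j$, then under a uniformly random ordering each $J_n(s)$ is hypergeometric. The average of $A(s)$ is therefore

$$a(j)=\frac1{Md^2}\sum_{r=1}^d t_r\sum_{\ell=0}^{rM}\phi_{rM}(\ell)\,\frac{\binom j\ell\binom{N-j}{rM-\ell}}{\binom N{rM}}, \tag{6}$$

which depends on the data only through $j$. Define

$$g\!\left(\frac j{Nw}\right)=\frac1w\left(a(j)+\frac jN\log w\right),\qquad 0\le j\le N. \tag{7}$$

Then $g(0)=0$. Since $\hat p=J_N/(Nw)$ and $\int J_N\,ds=Nw$,

$$\hat H_{g,N}=\log w+\frac1w\int a(J_N(s))\,ds,$$

which is exactly the average of $\tilde H$. This proves (5). The remaining claims follow because $d$ is nondecreasing in $N$ and exceeds $(\log N)/5$. ∎

## III. Further Results

*Integration over $\mathcal X$:* Consistency for $Nw\ge c$ also holds, with the same $g$, if the integrals defining the target and the estimator are both restricted to $\mathcal X$. The error is then

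$$\frac1w\int_{\mathcal X}\big[a(J_N)-h(u)\big]\,ds+\log w\int_{\mathcal X}\big[\hat p-p*k_w\big]\,ds.$$

The mean square of the first term obeys (5), since the estimates above were pointwise in $s$. The second term is a centered average of $N$ independent variables, each bounded before centering by

$$|\log w|\min\{1,\mu/w\}\le\max\{\mu,\log(N/c)\}.$$

Its mean square thus tends to zero, uniformly in $p$ and in $w\ge c/N$.

*Several dimensions and finite alphabets:* For $\mathcal X$ a box in $\mathbb R^D$ and a kernel uniform on a box $K$ of volume $w$, the proof of (5) is unchanged, except that the volume of $\mathcal X+K$ replaces $\mu+w$. For a distribution on $m$ letters, let $J_n$ count the occurrences of a letter, replace $w^{-1}\int ds$ by the sum over letters, and drop $\log w$. Moving one sample alters the counts of two letters, and the same proof bounds the mean-square error by $16m^2/(Nd)^2+1296/\sqrt N$. This recovers the consistency theorem of [9].

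*The range of widths:* A known lower bound shows that the condition $Nw_N\log N\to\infty$ in Theorem 4 cannot be weakened. By [15, Theorem 1], the minimax mean-square error for the entropy on $m$ letters stays bounded away from zero when $N=O(m/\log m)$. If $p$ has masses $p_i$ at $m=\lfloor\mu/w\rfloor$ points spaced $w$ apart, then $H(p*k_w)=\log w+\sum_i h(p_i)$. If $Nw_N\log N$ is bounded along a subsequence, then $N=O(m/\log m)$ along it, so no estimator is uniformly consistent.

## IV. Conclusion

For the step kernel on a bounded interval, consistency under undersmoothing follows from the identity (4) and a bounded-differences estimate. The Chebyshev weights reduce the bias bound by a factor of order $d$ and increase the variance bound by a factor exponential in $d$. Taking $d$ to be a small multiple of $\log N$ makes both terms vanish. We have not optimized the constants or the variance term in (5), and we make no claim about numerical performance at moderate sample sizes.
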